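# HOW FAST CAN THE RESTARTED ARNOLDI APPROXIMATION OF THE MATRIX EXPONENTIAL CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiermann and Ernst proved that $k$ cycles of the Arnoldi method with restart length $m$ approximate $e^Ab$ with an error of at most $C^k/(km)!$. We study how much faster the method can converge for a fixed matrix in exact arithmetic. For every $A$ whose minimal polynomial has degree greater than $m$ and for almost every complex $b$, the error is eventually at least $\exp(-C(2m+1)^k)$. For suitable nonnormal matrices the convergence is indeed doubly exponential: if $m\ge8$, an order above $m/3-1$ occurs on an open set of starting vectors. For matrices of size $m+1$ with distinct eigenvalues the order is at most two for almost every $b$, and no smaller bound holds for all $m$. For particular starting vectors, orders above one occur at every restart length and in arbitrarily large dimension. Finally, for each $m\ge3$ a single matrix admits both termination in any prescribed cycle and arbitrarily fast convergence without termination.

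**Key words.** matrix function, restarted Krylov subspace method, restarted FOM, order of convergence, lower bound, finite termination

**AMS subject classifications.** 65F10, 65F60, 41A25

## 1. Introduction.

The Arnoldi approximation of

$$f(A)b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,\tag{1.1}$$

is exact after at most $n$ steps, but it stores one vector per step. Eiermann and Ernst [4] showed how to restart it every $m$ steps. For the exponential function, their convergence theorem [4, Theorem 4.2 and Corollary 4.3] bounds the error after $k$ cycles by

$$\varepsilon_k\le \frac{C^k}{(km)!}.\tag{1.2}$$

The proof uses only that the interpolation nodes lie in the field of values $W(A)$, so it applies equally to a Taylor expansion. Ritz values, however, adapt to $A$ and $b$, and without restarts this is what produces finite termination [4, Remark 2.5]. We ask how much of this adaptivity can survive restarting. Can the error decay faster than (1.2) suggests, and if so, how fast?

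For Hermitian matrices the answer is negative. Forsythe [7] proved that restarted conjugate gradients either terminates in the first cycle or converges at best linearly. The asymptotics of restarted Hermitian iterations are studied further in [1, 6] and in the recent resolution of Forsythe's conjecture [3]. The underlying monotonicity extends to normal matrices (see [14] for GMRES), and it shows that (1.2) is then exact apart from the value of $C$.

Less is known for nonnormal matrices. Embree [5] gave small examples in which restarted GMRES terminates after several cycles. Vecharynski and Langou [15] and Schweitzer [11] showed that the convergence curves of restarted GMRES and of the restarted full orthogonalization method (FOM) can be prescribed during the first $n$ steps. There the matrix grows with the length of the curve. We know of no earlier lower bound for the infinite iteration with a general fixed matrix, and of no nonterminating example that beats (1.2) for every $C>0$.

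For $\rho>1$ we say that a run has *order at least* $\rho$ if $\varepsilon_k\le\exp(-c\rho^k)$, and *order at most* $\rho$ if $\varepsilon_k\ge\exp(-C\rho^k)$, for some positive constant and all large $k$. We prove the following.

* If the minimal polynomial of $A$ has degree greater than $m$, the order is at most $2m+1$ for almost every $b\in\mathbb C^n$ (Theorem 3.2). For $m\ge8$ there is a matrix with order above $m/3-1$ on an open set of vectors $b$ (Theorem 4.3).
* If $n=m+1$ and the eigenvalues are distinct, the order is at most $2$ for almost every $b$ (Theorem 3.1). For suitable $m$, every order below $2$ is reached on an open set, even with nearly orthogonal eigenvectors (Theorem 4.2).
* For every $m\ge1$ there are runs of order greater than one in which all restart vectors have the same, arbitrarily large, grade (Theorem 4.5).
* For $m\ge3$ no lower bound of any form holds for all nonterminating runs, even for one fixed matrix (Theorem 4.6).

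Section 2 reduces the error to a product of scalars and describes the passage from one restart vector to the next. The lower bounds are proved in section 3 and the examples are constructed in section 4. We assume exact arithmetic throughout.

## 2. Restart vectors and the error.

This section collects the formulas on which both the bounds and the examples rest. The letters $c$ and $C$ denote positive constants independent of the cycle number, and $x\asymp y$ means $cy\le x\le Cy$. We write $\mathcal P_d$ for the polynomials of degree at most $d$.

### 2.1. The restarted approximation.

Let $\mathcal K_m(A,v)=\{p(A)v:p\in\mathcal P_{m-1}\}$. The *grade* of $v\neq0$ is the degree of its minimal polynomial with respect to $A$. Set

$$\gamma(v):=\min\{\|w(A)v\|/\|v\| : w\text{ monic of degree }m\}\le\|A\|^m .$$

This number vanishes exactly when the grade of $v$ is at most $m$. Otherwise the minimizer $w_v$ is characterized by $w_v(A)v\perp\mathcal K_m(A,v)$. Its zeros are the Ritz values, which lie in $W(A)$.

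The method of [4] generates the restart vectors

$$v_1=b/\|b\|,\qquad \gamma_k=\gamma(v_k),\qquad v_{k+1}=w_{v_k}(A)v_k/\gamma_k .$$

Its $k$th approximation is $f^{(k)}=[I_{\pi_k}f](A)b$, where $I_{\pi_k}f$ interpolates $f$ at the zeros of $\pi_k=w_{v_1}\cdots w_{v_k}$. With $\Delta_\pi f=(f-I_\pi f)/\pi$ we have [4, Theorem 2.6]

$$f(A)b-f^{(k)}=\|b\|\,\Gamma_k\,[\Delta_{\pi_k}f](A)v_{k+1},\qquad \Gamma_k:=\gamma_1\cdots\gamma_k .\tag{2.1}$$

For $f=\exp$ we put $\varepsilon_k=\|e^Ab-f^{(k)}\|/\|b\|$. If $\gamma_k=0$, the method *terminates* in cycle $k$ with the exact result, and we set $\varepsilon_l=0$ for $l\ge k$.

### 2.2. Asymptotics of the error.

A product of subdiagonal entries divided by a factorial is a known estimate of the unrestarted Arnoldi error [8]. For the restarted method it is asymptotically exact up to a bounded factor.

PROPOSITION 2.1. *If the method does not terminate, then $\varepsilon_k\asymp\Gamma_k/(km)!$ for large $k$.*

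*Proof.* Let $N=km$, let $\vartheta_1,\dots,\vartheta_N$ be the zeros of $\pi_k$, and let $\mu$ be their mean. The Hermite–Genocchi formula gives

$$N!\,[\Delta_{\pi_k}\exp](A)=e^{\mu}\,\mathbb E\exp\bigl(s_0(A-\mu I)+XI\bigr),\qquad X=\sum_{i=1}^Ns_i(\vartheta_i-\mu),$$

where $(s_0,\dots,s_N)$ is uniformly distributed on the standard simplex. We have $\mathbb Es_0=1/(N+1)$ and $\mathbb Es_is_l=(1+\delta_{il})/((N+1)(N+2))$, so that $\mathbb E|X|^2=O(1/N)$. The exponent is uniformly bounded, and hence the expectation is $I+O(N^{-1/2})$. Since $|\mu|\le\|A\|$, the assertion follows from (2.1). □

In the definition of order we may therefore replace $\varepsilon_k$ by $\Gamma_k$. As $\Gamma_k\le C^k\gamma_k$, a bound $\gamma_k\le C\exp(-c\rho^k)$ implies order at least $\rho$.

*Remark* 2.2. For normal $A$, the known monotonicity argument (cf. [6, 14]) reads

$$\gamma_k=\langle w_{v_{k+1}}(A)v_k,v_{k+1}\rangle\le\|w_{v_{k+1}}(A)^Hv_{k+1}\|=\gamma_{k+1},$$

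where $w_{v_{k+1}}$ is any minimizer. Hence $\Gamma_k\ge\gamma_1^k$. Termination can occur only in the first cycle, and otherwise (1.2) has a matching lower bound.

*Remark* 2.3. If $f$ is analytic near $W(A)$, Cauchy's formula and (2.1) bound the error by $C^k\Gamma_k$. The fast convergence in section 4 thus holds for all such $f$. For $f(\lambda)=1/\lambda$ the method is restarted FOM, with relative residual norm $\Gamma_k/|\pi_k(0)|$. If $0\notin W(A)$, this lies between $c^k\Gamma_k$ and $C^k\Gamma_k$, so all our theorems also hold for FOM residuals. In the examples, $0\notin W(A)$ can be arranged by a real shift of $A$, which changes neither $v_k$ nor $\gamma_k$.

### 2.3. Restarting as inversion.

Let $A$ be nonderogatory of size $m+1$, with characteristic polynomial $\chi$. A cyclic vector identifies $\mathbb C^{m+1}$ with the algebra $\mathcal A=\mathbb C[x]/(\chi)$, and $A$ with multiplication by $x$. The vectors of grade $m+1$ are the invertible elements of $\mathcal A$. Let $\varphi(u)$ be the coefficient of $x^m$ in the representative of $u$ in $\mathcal P_m$. Equivalently, $\varphi(u)$ is the sum of the residues of $u/\chi$. The equation

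$$\langle u,Sy\rangle=\varphi(uy),\qquad u,y\in\mathcal A,$$

defines an antilinear bijection $S$ of $\mathcal A$. The next lemma extends formulas known for normal matrices (cf. [7, 10]).

LEMMA 2.4. *For invertible $v$ put $F(v)=S(v^{-1})$. The restart vector following $v/\|v\|$ is $F(v)/\|F(v)\|$, and*

$$\gamma(v)=\frac1{\|v\|\,\|F(v)\|}.\tag{2.2}$$

*Proof.* The functional $u\mapsto\varphi(uv^{-1})=\langle u,F(v)\rangle$ vanishes on $\mathcal K_m(A,v)$ and equals $1$ at $r=w_v(A)v$. Both $r$ and $F(v)$ therefore span the orthogonal complement of $\mathcal K_m(A,v)$, and $r=F(v)/\|F(v)\|^2$. □

### 2.4. A polynomial form of the restart.

In any dimension, the restart becomes polynomial in the real and imaginary parts of $v$ once denominators are cleared. We write $D=2m+1$.

LEMMA 2.5. *Let the minimal polynomial of $A$ have degree greater than $m$. There is a real homogeneous polynomial map $P:\mathbb C^n\to\mathbb C^n$ of degree $D$ such that $P(v)$ is a positive multiple of $w_v(A)v$ whenever $\gamma(v)>0$, and*

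$$c\,\gamma(v)^D\le\|P(v)\|\le\min\{1,\gamma(v)\}\qquad\text{for }\|v\|=1.\tag{2.3}$$

*No iterate $P^k$ vanishes identically. In particular, the method terminates only for a null set of vectors $b$.*

*Proof.* Let $g(v)$ be the Gram determinant of $v,Av,\dots,A^{m-1}v$. By the determinantal form of the Gram–Schmidt process, $g(v)w_v(A)v$ extends to a homogeneous polynomial map of degree $D$ with norm $g(v)\gamma(v)\|v\|$.

For a unit vector $v$ we have $g(v)=\prod_{i<m}g_i^2$, where $g_i$ is the minimum of $\|w(A)v\|$ over monic $w$ of degree $i$. Since $\gamma(v)\le\|A\|^{m-i}g_i$, this gives $c\gamma(v)^{2m}\le g(v)\le C$. A small constant multiple of the map therefore satisfies (2.3).

For $b\ne0$, we have $P^k(b)=0$ exactly when the method terminates within $k$ cycles. Choose a vector of grade $m+1$ and restrict $A$ to the invariant subspace it generates. There $F$ is a homeomorphism between two open dense sets. By induction, the vectors of this subspace that survive $k$ cycles form an open dense subset of it. □

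## 3. Lower bounds.

We now bound the order for almost all starting vectors. Two published estimates are needed. Let $Q\ne0$ be a real polynomial of degree at most $q$ on $\mathbb R^N$, let $\mathbb B$ be the unit ball, and let $|\cdot|$ denote volume. By Wongkew's theorem [16],

$$|\{x\in\mathbb B:\operatorname{dist}(x,Q^{-1}(0))\le\delta\}|\le C_N\,q\delta\qquad\text{if }q\delta\le1.\tag{3.1}$$

By the Remez inequality of Brudnyi and Ganzburg [2],

$$|\{x\in\mathbb B:|Q(x)|\le t^q\max\nolimits_{\mathbb B}|Q|\}|\le4Nt\,|\mathbb B|\qquad\text{for }t>0.\tag{3.2}$$

### 3.1. Matrices of size $m+1$.

The idea is that a very small $\gamma_{k+1}$ forces $b$ to lie close to a vector for which the method terminates.

THEOREM 3.1. *Let $A$ be nonderogatory of size $m+1$, and let $j$ be the size of its largest Jordan block. For almost every $b\in\mathbb C^{m+1}$,*

$$\Gamma_{k+1}\ge c^k\,\Gamma_k^{\,j+1}>0\qquad\text{for all large }k,\tag{3.3}$$

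*and the order is at most $j+1$. If the eigenvalues are distinct, it is thus at most $2$.*

*Proof.* We begin with two perturbation statements, valid with a constant $C\ge\max\{1,\|A\|^m\}$ that depends only on $A$. Let $v$ be invertible.

(a) *There is a noninvertible $u$ with $\|u-v\|\le C\gamma(v)^{1/j}\|v\|$.* Assume $\|v\|=1$, and let $\lambda$ minimize $|v(\lambda)|$ over the eigenvalues. The Taylor coefficients of $1/v$ of order less than $j$ at all eigenvalues are $O(|v(\lambda)|^{-j})$. By (2.2), the same bound holds for $1/\gamma(v)$. Take $u=v-v(\lambda)$.

(b) *If $\|u'-F(v)\|\le\delta\|F(v)\|$ and $\delta':=C\delta/\gamma(v)\le1$, then $u'=F(u)$ for an invertible $u$ with $\|u-v\|\le\delta'\|v\|$.* Indeed, $y=S^{-1}u'$ satisfies

$$\|vy-1\|=O(\delta\|v\|\,\|F(v)\|)=O(\delta/\gamma(v)).$$

For $C$ large enough, the Neumann series shows that $u=v(vy)^{-1}$ exists and has the stated properties.

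Let $b\in\mathbb B$ give a nonterminating run, and let $Z_{k+1}$ be the zero set of $P^{k+1}$. We claim that

$$\operatorname{dist}(b,Z_{k+1})\le C^{k+1}\gamma_{k+1}^{1/j}/\Gamma_k .\tag{3.4}$$

If the right-hand side exceeds $1$, this holds because $0\in Z_{k+1}$. Otherwise apply (a) to $F^k(b)$, and then (b) to $F^{k-1}(b),\dots,b$ in turn. Each factor $C/\gamma_i$ is at least $1$, so all intermediate relative perturbations are at most $1$, as (b) requires. We arrive at a vector within the asserted distance of $b$ for which the method terminates in cycle $k+1$.

Now apply (3.1) with $Q=\|P^{k+1}\|^2$, $q=2D^{k+1}$ and $\delta=(2D)^{-k}$. The resulting volumes are summable. By the Borel–Cantelli lemma, almost every $b\in\mathbb B$ has $\operatorname{dist}(b,Z_{k+1})>(2D)^{-k}$ for all large $k$. Together with (3.4) this proves (3.3).

Finally, $a_k=\log(1/\Gamma_k)$ satisfies $a_{k+1}\le(j+1)a_k+O(k)$, whence $a_k\le C(j+1)^k$. □

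### 3.2. Matrices of any size.

The quantity $D^{-k}\log\|P^k\|$ used below is borrowed from the construction of Green functions in complex dynamics [12].

THEOREM 3.2. *Let the minimal polynomial of $A\in\mathbb C^{n\times n}$ have degree greater than $m$. For almost every $b\in\mathbb C^n$ there is a constant $C$ such that*

$$\varepsilon_k\ge\exp\bigl(-C(2m+1)^k\bigr)\qquad\text{for all large }k .$$

*Proof.* For a nonterminating run with $\|b\|=1$, homogeneity and (2.3) give

$$\|P^k(b)\|=\prod_{i=1}^k\|P(v_i)\|^{D^{k-i}}\le\Gamma_k .\tag{3.5}$$

We first find one run for which

$$C_0:=\sum_{i\ge1}D^{-i}\log\frac1{\|P(v_i)\|}<\infty .$$

Restrict $A$ to the subspace generated by a vector of grade $m+1$. If $m\ge2$, Theorem 3.1 provides a run with $\log(1/\gamma_i)\le C(m+2)^i$. Since $m+2<D$, the series converges by (2.3). If $m=1$, the subspace is a plane and consecutive restart vectors are orthogonal. Any nonterminating run then has $\gamma_{i+2}=\gamma_i$, and the series converges again.

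By (3.5) it follows that $\max_{\mathbb B}\|P^k\|\ge\exp(-C_0D^k)$. For $s>0$ let

$$E_k(s)=\{b\in\mathbb B:\|P^k(b)\|\le\exp(-(C_0+s)D^k)\}.$$

Inequality (3.2) for $Q=\|P^k\|^2$ yields $|E_k(s)|\le8ne^{-s}|\mathbb B|$. These sets increase with $k$, because $\|P(u)\|\le\|u\|^D$. Their union therefore obeys the same bound.

For $b\in\mathbb B$ outside this union the method does not terminate, and

$$\Gamma_k\ge\|P^k(b/\|b\|)\|\ge\|P^k(b)\|>\exp(-(C_0+s)D^k)\qquad\text{for all }k.$$

Let $s\to\infty$ and use Proposition 2.1. □

## 4. Fast convergence for nonnormal matrices.

We turn to examples. Three of them use Lemma 2.4 in the following coordinates. Let $\chi$ have real zeros $\lambda$ with multiplicities $j_\lambda$. Represent $u\in\mathcal A$ by its Taylor coefficients $u_{\lambda,i}$, $0\le i<j_\lambda$, so that multiplication by $x$ is a Jordan matrix $J$. Given a real symmetric positive definite matrix $K$, put $\langle u,v\rangle=v^HK^{-1}u$. This amounts to choosing the real matrix

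$$A=K^{-1/2}JK^{1/2}$$

with the Euclidean inner product. Computing residues gives $F(v)=K\bar y$, where

$$y_{\lambda,i}=[t^{\,j_\lambda-1-i}]\,\frac{h_\lambda(t)}{v(\lambda+t)},\qquad h_\lambda(t)=\frac{t^{j_\lambda}}{\chi(\lambda+t)},\tag{4.1}$$

and $[t^l]$ extracts a Taylor coefficient. At a simple zero, $y_\lambda=d_\lambda/v_\lambda$ with $d_\lambda=1/\chi'(\lambda)$.

Conjugation commutes with $F$ and preserves $\gamma$. To find the $\gamma_k$ we may thus iterate $v\mapsto Ky$, rescaling at will. Suppose, moreover, that $K$ is block diagonal with respect to a partition of the eigenvalues. Then each part $v'$ of $v$ evolves independently until termination, and (2.2) gives

$$\gamma(v)\le\frac1{\|v'\|\,\|F(v)'\|}.\tag{4.2}$$

### 4.1. Orders close to two.

We construct an iteration in which the new error is roughly the product of many earlier ones. The same recurrence governs the secant method and its interpolatory extensions, whose orders tend to two [13].

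Suppose that $K_{12}=K_{21}=0$ and that all other entries of the first two columns of $K$ are nonzero. Given numbers $d_i$ and $\{\alpha,\beta\}=\{1,2\}$, define

$$M_\alpha=K\operatorname{diag}(d_i/K_{i\alpha}^2),$$

with the undefined $\beta$th entry of the diagonal matrix replaced by $0$.

LEMMA 4.1. *For every $p\ge1$ and $\eta\in(0,1)$ there are such a matrix $K$, with $\|K-I\|\le\eta$, and nonzero real numbers $d_i$, with $d_1=d_2=1$, that have the following property. For either choice of $\alpha$, let*

$$\xi^{(0)}=Ke_\alpha,\quad\xi^{(1)}=M_\alpha\xi^{(0)},\quad\xi^{(2)}=M_\beta\xi^{(1)},\quad\xi^{(3)}=M_\alpha\xi^{(2)},\ \dots$$

*Then, for $l\le p$, we have $\xi^{(l)}_\beta=0$ if $l$ is even and $\xi^{(l)}_\alpha=0$ if $l$ is odd.*

*Proof.* We define a linear functional $\mathcal L$ on real polynomials in $\mu$, together with numbers $s_l$ and monic polynomials $g_l$ of degree $2l$. Start from $\mathcal L(1)=\eta^2$, $s_0=1$, $g_0=1$, and require

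$$s_l+\mathcal L(\mu g_l)=0,\qquad g_{l+1}=\mu(s_l+\mu g_l),\qquad s_{l+1}=\mathcal L(g_{l+1}).\tag{4.3}$$

The first equation determines $\mathcal L(\mu^{2l+1})$ from the lower moments. We then choose $\mathcal L(\mu^{2l+2})$ so large that the Hankel matrix of the moments remains positive definite.

The Gauss rule for $\mathcal L$ with $p+1$ nodes has real nodes $\mu_i$ and positive weights $2a_i^2$, and it is exact on $\mathcal P_{2p+1}$. We discard a node at $0$ if there is one. This does not affect (4.3), where $\mathcal L$ acts only on multiples of $\mu$.

Index the coordinates by $1$, $2$ and the pairs $(i,t)$ with $t=\pm1$. Let $K$ be symmetric with unit diagonal, with

$$K_{1,(i,t)}=a_i,\qquad K_{2,(i,t)}=ta_i,$$

and with zeros elsewhere. Put $d_{(i,t)}=\mu_ia_i^2$. The vectors $(a_i)_{(i,t)}$ and $(ta_i)_{(i,t)}$ are orthogonal and have norm at most $\eta$, so $\|K-I\|\le\eta$. Since sums that are odd in $t$ vanish, direct multiplication gives, within the range of exactness,

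$$\begin{aligned}M_1\bigl(s,0;\,a_ig(\mu_i)\bigr)&=\bigl(s+\mathcal L(\mu g),\,0;\ a_i(s+\mu_ig(\mu_i))\bigr),\\ M_2\bigl(0,0;\,a_ih(\mu_i)\bigr)&=\bigl(\mathcal L(\mu h),\,0;\ a_i\mu_ih(\mu_i)\bigr).\end{aligned}$$

For $\alpha=1$, it follows from (4.3) that $\xi^{(2l)}=(s_l,0;a_ig_l(\mu_i))$ and that the first two entries of $\xi^{(2l+1)}$ vanish. For $\alpha=2$, exchange the first two coordinates and replace $a_i$ by $ta_i$. □

THEOREM 4.2. *Let $1<\rho<2$ and $\kappa>1$. There are a restart length $m$ and a real matrix of size $m+1$, with distinct real eigenvalues and an eigenvector matrix of condition number less than $\kappa$, such that the order is at least $\rho$ for all $b$ in a nonempty open subset of $\mathbb C^{m+1}$. Almost all of these runs are nonterminating.*

*Proof.* Choose $p$ with $1+\rho^{-1}+\dots+\rho^{-p}>\rho$, which is possible because $\rho<2$. Take $K$, of size $r$ say, and the $d_i$ from Lemma 4.1, with $\eta$ so small that $\operatorname{cond}(K)<\kappa^2$.

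We first realize the $d_i$ as residues. Pick distinct real $\lambda_1,\dots,\lambda_r$, set $\chi_0=\prod(x-\lambda_i)$, and let $g\in\mathcal P_{r-1}$ satisfy $g(\lambda_i)=1/(d_i\chi_0'(\lambda_i))$. For small $t>0$, the polynomial $\chi=\chi_0(\chi_0+tg)$ has $2r$ distinct real zeros, and $1/\chi'(\lambda_i)=d_i/t$. Take $m=2r-1$, and use $K\oplus I_r$ to define the inner product. Up to scaling, the first $r$ coordinates then evolve by $v\mapsto K(d_i/v_i)_i$.

Let $\alpha_k$ alternate between $1$ and $2$. Write the iterates as $Ky^{(k)}$, $k\ge0$, scaled so that $y^{(k)}_{\alpha_k}=1$, and put $\delta_k=\|y^{(k)}-e_{\alpha_k}\|$. We need only consider nonterminating runs.

Suppose that $\delta_k$ is small, and abbreviate $\alpha=\alpha_k$, $\beta=\alpha_{k+1}$, $v=Ky^{(k)}$. Then $v=Ke_\alpha+O(\delta_k)$ and $y^{(k+1)}_i=v_\beta d_i/v_i$. Using (4.2) for the last inequality, we find

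$$\delta_{k+1}\asymp|v_\beta|=|(Ke_\beta)^Ty^{(k)}|\le C\delta_k,\qquad\gamma_{k+1}\le C\delta_{k+1}.\tag{4.4}$$

For $i\ne\beta$ we have $1/v_i=2/K_{i\alpha}-v_i/K_{i\alpha}^2+O(\delta_k^2)$. Any fixed vector $\xi$ with $\xi_\beta=0$ therefore satisfies

$$\xi^Ty^{(k+1)}=v_\beta\Bigl(2(M_\alpha\xi)_\alpha-(M_\alpha\xi)^Ty^{(k)}+O(\delta_k^2)\Bigr).\tag{4.5}$$

Let $k\ge p$, and assume that $\delta_0,\dots,\delta_k$ are small. Take the sequence of Lemma 4.1 that starts at $\xi^{(0)}=Ke_{\alpha_{k-1}}$, and put $E_l=|(\xi^{(l)})^Ty^{(k-l)}|$. The lemma says that entry $\alpha_{k-l}$ of $\xi^{(l)}$ vanishes for $l\le p$. Hence (4.4) and (4.5) give

$$\delta_{k+1}\le CE_0,\qquad E_l\le C\delta_{k-l}\bigl(E_{l+1}+\delta_{k-l-1}^2\bigr)\quad(l<p),\qquad E_p\le C\delta_{k-p}.$$

Combining these, we obtain

$$\delta_{k+1}\le C\Bigl(\delta_k\delta_{k-1}\cdots\delta_{k-p}+\sum_{l=1}^p\delta_k\cdots\delta_{k-l+1}\,\delta_{k-l}^2\Bigr).\tag{4.6}$$

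Each number $1+\rho^{-1}+\dots+\rho^{-l+1}+2\rho^{-l}$ exceeds its value at $\rho=2$, which is $2$. Together with the choice of $p$, this gives a $\sigma>0$ with the following property: if $\tau$ is small and $\delta_i\le\tau^{\rho^i}$ for $i\le k$, then (4.6) implies $\delta_{k+1}\le C\tau^{(\rho+\sigma)\rho^k}$. Fix $\tau$ so small that also $C\tau^\sigma\le1$. Then $\delta_{k+1}\le\tau^{\rho^{k+1}}$.

By (4.4), the hypothesis holds for $i\le p$ whenever $\delta_0$ is small enough, which is an open condition on $b$. Induction now gives $\gamma_k\le C\tau^{\rho^k}$ for all $k$. The last assertion of the theorem follows from Lemma 2.5. □

### 4.2. Orders proportional to the restart length.

By Theorem 3.1, higher orders at size $m+1$ require Jordan blocks. Three blocks, coupled cyclically, suffice.

THEOREM 4.3. *Let $j\ge3$ and $m+1\ge3j$. There is a real nonderogatory matrix of size $m+1$, with largest Jordan block of size $j$, such that the order is at least*

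$$\rho_j=\tfrac12\bigl(j+\sqrt{j^2-4}\bigr)>j-\tfrac12$$

*for all $b$ in a nonempty open subset of $\mathbb C^{m+1}$. Almost all of these runs are nonterminating.*

*Proof.* Let $\chi$ have zeros of multiplicity $j$ at $0,1,2$, and let its remaining zeros be real and simple. With the block index $\alpha$ taken modulo $3$, define $v=Ky$ by

$$v_{\alpha,0}=y_{\alpha,0}+\tfrac12y_{\alpha+1,1},\qquad v_{\alpha,1}=y_{\alpha,1}+\tfrac12y_{\alpha-1,0},$$

leaving all other coordinates unchanged. This $K$ is symmetric and $\|K-I\|=\frac12$. By (4.2) we may ignore the simple eigenvalues. Again we consider only nonterminating runs.

Fix a small $s_*>0$. Say that $y$ has *type* $\alpha$, with parameters $s$ and $\eta$, if after scaling

$$y_{\alpha,0}=1,\qquad\max_{i\ge2}|y_{\alpha,i}|<s:=|y_{\alpha,1}|<s_*,\qquad\eta:=\max_{\beta\ne\alpha,\ i}|y_{\beta,i}|<s^{3/2}.$$

These conditions define a nonempty open set. Let $y$ have type $0$; the other types are treated in the same way. The three blocks of $v=Ky$ are as follows.

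* In block $0$, $v_{0,0}=1+O(\eta)$ and the other entries are $O(s)$.
* In block $1$, $z:=v_{1,0}$ satisfies $0<|z|\le2\eta$, while $v_{1,1}=\frac12+O(\eta)$ and the other entries are $O(\eta)$.
* In block $2$, $|v_{2,0}|\asymp s$ and the other entries are $O(\eta)$.

Let $y'$ be obtained from $v$ by (4.1). Its entries are $O(1)$ in block $0$ and $O(1/s)$ in block $2$. In block $1$, the substitution $t=z\tau$ shows that

$$[t^l]\frac{h_1(t)}{v(1+t)}=z^{-l-1}\bigl(h_1(0)(-v_{1,1})^l+O(z)\bigr),$$

so that $|y'_{1,i}|\asymp|z|^{i-j}$. After division by $y'_{1,0}$, the entries in block $1$ have moduli $\asymp|z|^i$, and the new parameters satisfy

$$s'\asymp|z|\le2\eta,\qquad\eta'\le C(s')^j/s .$$

For small $s_*$ this gives $s'<s$ and $\eta'\le C(s')^{j-1}<(s')^{3/2}$. Thus $y'$ has type $1$.

The types therefore repeat cyclically, the parameters $s_k$ decrease, and $s_{k+1}\le Cs_k^j/s_{k-1}$. Put $a_k=-\log s_k-(\log C)/(j-2)$. For small $s_*$ this sequence is positive and increasing, and $a_{k+1}\ge ja_k-a_{k-1}$. Since $\rho_j+\rho_j^{-1}=j$, we have

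$$a_{k+1}-\rho_j^{-1}a_k\ge\rho_j\bigl(a_k-\rho_j^{-1}a_{k-1}\bigr).$$

Hence $a_k\ge c\rho_j^k$. By (4.2), $\gamma_k\le Cs_{k+1}$, which proves the assertion on the order. The last assertion follows from Lemma 2.5. □

This order falls short of the bound in Theorem 3.1 by less than $3/2$. Taking $j=\lfloor(m+1)/3\rfloor$ and recalling Theorem 3.2, we obtain the following.

COROLLARY 4.4. *Let $R_m$ be the supremum of all $\rho$ for which some matrix, of any size, has a set of starting vectors of positive measure whose runs are nonterminating and of order at least $\rho$. Then*

$$m/3-1<R_m\le2m+1\qquad\text{for }m\ge8.$$

### 4.3. Short restarts for large matrices.

The preceding examples restart one step before the Arnoldi process would terminate. For particular starting vectors this is unnecessary.

THEOREM 4.5. *For all $m\ge1$ and $\ell\ge3$ there are a real matrix of size $m\ell$ and a real vector $b$ such that every restart vector has grade $m\ell$ and $\log(1/\varepsilon_k)\asymp2^{k/\ell}$ for large $k$.*

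*Proof.* It suffices to find a matrix $B$ of size $\ell$ for $m=1$. Indeed, define

$$A(z_1,\dots,z_m)=(Bz_m,z_1,\dots,z_{m-1}).$$

A cycle of length $m$ for $A$ takes $(z,0,\dots,0)$ to a multiple of $((B-\vartheta I)z,0,\dots,0)$, where $\vartheta$ is the Rayleigh quotient of $z$. The numbers $\gamma_k$ are those of $B$, and grades are multiplied by $m$.

Let $B$ be lower bidiagonal, with ones on the subdiagonal and with diagonal entries $\lambda_1=\lambda_2=0$ and $\lambda_i=i-2$ for $i\ge3$. Let $\chi$ be its characteristic polynomial. Started at $e_1$, the method passes through $e_2,\dots,e_\ell$ and terminates. We seek a nearby run that returns ever closer to $e_1$. All quantities below are real.

*Linearization.* For $p\in\mathcal P_{\ell-1}$ near $1$ with $p(0)=1$, let

$$r_1=p(B)e_1,\qquad r_{i+1}=(B-\vartheta_iI)r_i\quad(1\le i\le\ell),$$

where $\vartheta_i=\lambda_i+\tau_i$ is the Rayleigh quotient of $r_i$. These quantities are analytic in $p$. Put $T_i=\tau_1+\dots+\tau_i$.

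To first order in $p-1$, entry $i-1$ of $r_i$ is $-T_{i-1}$, entry $i+1$ is the divided difference $p[\lambda_i,\lambda_{i+1}]$, and $\tau_i$ is the sum of these two entries. Nonexistent entries count as zero. Therefore

$$T_i=p[\lambda_i,\lambda_{i+1}]+O(\|p-1\|^2)\quad(i<\ell),\qquad T_\ell=O(\|p-1\|^2).\tag{4.7}$$

*The return map.* Let $\omega=\chi/x$, $\beta=\omega'(0)\ne0$ and $\mathcal Q=\{q\in\mathcal P_{\ell-2}:q(0)=0\}$. Take $p=1+a\omega+a^2u$, with $a$ small and $u$ in a bounded subset of $\mathcal Q$. Since $\omega$ vanishes at every $\lambda_i$, (4.7) gives

$$\tau_1=\beta a+O(a^2),\qquad T_i=a^2t_i+O(a^3)\quad(2\le i\le\ell).$$

Here $t_\ell$ is constant and $t_i=u[\lambda_i,\lambda_{i+1}]+\text{const}$ for $2\le i<\ell$. In particular, $u\mapsto(t_2,\dots,t_{\ell-1})$ is an affine bijection.

It follows that $R=a^{-2}\bigl(\prod_i(x-\vartheta_i)-\chi\bigr)$ is analytic in $(a,u)$. Its value $R_0$ at $a=0$ satisfies

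$$\frac{R_0}{\chi}=-\frac{\beta^2}{x^2}-\frac{t_2}{x}-\sum_{i=3}^\ell\frac{t_i-t_{i-1}}{x-\lambda_i}.\tag{4.8}$$

The vector $r_{\ell+1}=a^2R(B)p(B)e_1$ is orthogonal to $r_\ell=e_\ell+O(a)$. Hence $R_0\in\mathcal P_{\ell-2}$, that is, $t_\ell=0$. By (4.8), $u\mapsto R_0$ is an affine bijection onto the polynomials in $\mathcal P_{\ell-2}$ with value $-\beta^3$ at $0$. Let $u_*$ correspond to the constant polynomial.

After $\ell$ cycles, $p$ has been replaced by

$$p^+=\frac{Rp\bmod\chi}{R(0)}=1+a^+\omega+q^+,\qquad q^+\in\mathcal Q.$$

At $a=0$, the map $u\mapsto q^+$ is an affine bijection that vanishes at $u_*$. The implicit function theorem gives $u=U(a,q^+)$ near $(0,0)$, with $U$ analytic and $U(0,0)=u_*$. Thus $a^+$ is also an analytic function of $(a,q^+)$.

To estimate it, we use $\langle p^+(B)e_1,r_\ell\rangle=0$. Because $\ell\ge3$,

$$\langle e_1,r_\ell\rangle=\prod_{i<\ell}(-\vartheta_i)=-\beta'a^2+O(a^3)\qquad\text{with }\beta'\ne0 .$$

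Moreover, $\langle\omega(B)e_1,r_\ell\rangle=1+O(a)$ and $\langle q^+(B)e_1,r_\ell\rangle=O(|a|\,\|q^+\|)$. Therefore

$$a^+=\beta'a^2+O\bigl(|a|^3+|a|\,\|q^+\|\bigr).\tag{4.9}$$

*An infinite run.* Let $\mathcal B\subset\mathcal Q$ be the closed unit ball about $u_*$, and substitute $q^+=(a^+)^2u^+$ with $u^+\in\mathcal B$. For small $a$, the implicit function theorem and (4.9) give a continuous solution

$$a^+=H(a,u^+)=\beta'a^2(1+O(a)),$$

uniformly in $u^+$. Fix a small $a_0\ne0$. Given a sequence $(u_\nu)_{\nu\ge0}$ in $\mathcal B$, define

$$a_{\nu+1}=H(a_\nu,u_{\nu+1}),\qquad\tilde u_\nu=U(a_\nu,a_{\nu+1}^2u_{\nu+1})\in\mathcal B.$$

The map $(u_\nu)\mapsto(\tilde u_\nu)$ is continuous on the compact convex product $\mathcal B^{\mathbb N}$. By the Schauder–Tychonoff theorem it has a fixed point.

For this fixed point, $\ell$ cycles take $p_\nu=1+a_\nu\omega+a_\nu^2u_\nu$ to $p_{\nu+1}$, and $0<|a_{\nu+1}|\asymp a_\nu^2$. In these cycles the first $\ell-1$ numbers $\gamma_k$ are close to $1$ and the last is $\asymp a_\nu^2$. Hence $\log(1/\Gamma_k)\asymp2^{k/\ell}$ for large $k$.

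Each $p_\nu$ is close to $1$ and so coprime to $\chi$. Thus $p_\nu(B)e_1$ has grade $\ell$. The grade cannot increase along a run, so all restart vectors have grade $\ell$. □

### 4.4. Exceptional starting vectors.

Finally, we show that the null sets in section 3 cannot be reduced to the terminating runs. The alternating choice of arcs below follows Khintchine's construction of singular vectors [9].

THEOREM 4.6. *For every $m\ge3$ there is a real matrix $A$, arbitrarily close to $\operatorname{diag}(1,\dots,m+1)$, with the following properties.*

(i) *For every $k\ge1$ there is a real $b$ for which the method terminates exactly in cycle $k$.*

(ii) *For every positive sequence $(\sigma_k)$ there is a real $b$ such that $0<\varepsilon_k\le\sigma_k$ for all large $k$.*

*Proof.* For the eigenvalues $1,\dots,m+1$ we have $d_2/d_1=d_m/d_{m+1}=-m$. Let $K$ be the identity except for

$$K_{12}=K_{21}=K_{m,m+1}=K_{m+1,m}=\kappa .$$

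The pairs $(v_1,v_2)$ and $(v_{m+1},v_m)$ of coordinates evolve independently. By (4.1), one cycle multiplies each pair, up to a scalar, by

$$T=\begin{bmatrix}-\kappa m&1\\-m&\kappa\end{bmatrix}.$$

For small $\kappa$, this matrix is similar to a multiple of the rotation by an angle $\phi$ with

$$2\cos\phi=\frac{\kappa(1-m)}{\sqrt{m(1-\kappa^2)}}.$$

Choose an arbitrarily small $\kappa$ for which $\phi/\pi$ is irrational. Then every forward and every backward orbit of $T$ on the real projective line is dense.

Let $\zeta$ and $\zeta'$ be the initial directions of the two pairs, and take all other coordinates nonzero. Let $Z$ consist of the two coordinate axes. The method terminates in the first cycle $k$ for which $T^{k-1}\zeta$ or $T^{k-1}\zeta'$ lies in $Z$. For a nonterminating run, (4.2) gives a constant $C\ge1$ depending only on $A$ such that

$$\Gamma_k\le C^k\operatorname{dist}(T^{i-1}\zeta,Z)\qquad\text{for }i\le k,\tag{4.10}$$

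and likewise for $\zeta'$.

(i) Since $T$ has no periodic direction, at least one $z\in Z$ has $T^{-i}z\notin Z$ for all $i\ge1$. Take $\zeta=T^{1-k}z$, and take $\zeta'$ outside the countable set $\bigcup_{i\ge0}T^{-i}Z$.

(ii) We may assume that $(\sigma_k)$ decreases. Start with nondegenerate closed arcs $I_{-1}$ and $I_0$. Choose $k_1$ and an interior point $z_1$ of $I_{-1}$ with $T^{k_1-1}z_1\in Z$. For $l=1,2,\dots$ proceed in the following order.

1. By density, choose $k_{l+1}>k_l$ and an interior point $z_{l+1}$ of $I_{l-1}$ with $T^{k_{l+1}-1}z_{l+1}\in Z$.
2. Choose a nondegenerate closed arc $I_l\subset I_{l-2}$ that avoids the finite set $\bigcup_{0\le i\le l}T^{-i}Z$ and lies so close to $z_l$ that
$$C^{k_{l+1}}\operatorname{dist}(T^{k_l-1}z,Z)\le\sigma_{k_{l+1}}\qquad\text{for all }z\in I_l .$$

Take $\zeta$ in all arcs of odd index and $\zeta'$ in all arcs of even index. The resulting run never terminates. For $k_l\le k\le k_{l+1}$, (4.10) gives $\Gamma_k\le\sigma_{k_{l+1}}\le\sigma_k$. Proposition 2.1 completes the proof. □

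## 5. Conclusions.

The factorial rate of Eiermann and Ernst is exact for nonterminating runs with a normal matrix, but an arbitrarily small loss of orthogonality among the eigenvectors can allow doubly exponential convergence. For almost every starting vector nothing faster is possible. The best order on a set of positive measure grows linearly with the restart length. For matrices of size $m+1$ with distinct eigenvalues, its supremum over $m$ is exactly two. Exceptional starting vectors escape every such bound when $m\ge3$. By Remark 2.3, the same statements hold for restarted FOM with matrices whose Hermitian part is positive definite, in contrast to Forsythe's theorem for the Hermitian case.

Our examples use specially structured matrices and exact arithmetic, and we do not propose them as a means of practical acceleration. Three questions remain open: the exact value of $R_m$, whether orders above one occur on open sets when the grade is much larger than $m$, and whether the rate (1.2) is exact for almost every pair $(A,b)$.
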